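# A SHORT CONVERGENCE PROOF FOR DAVIDON-BROYDEN RANK-ONE METHODS ON QUADRATIC FUNCTIONALS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Straeter proved that the rank-one quasi-Newton methods locate the minimum of a strongly convex quadratic functional on a real Hilbert space without line searches. He assumed that no update is skipped, that the operators are uniformly bounded, that the gradient differences satisfy one of two spanning conditions, and that the step sizes satisfy $n(\alpha_n-1)\to0$. His theorem is derived here from a single elementary error bound. The derivation covers both spanning conditions at once and requires of the step sizes only that $\alpha_n\to1$. A separate argument shows that, with his strongly positive initial operator, the spanning conditions can be omitted. Uniform boundedness can be omitted as well if convergence is required only of the accepted iterates.

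## INTRODUCTION

The symmetric rank-one update goes back to Davidon (refs. 1 and 2) and was studied in finite dimensions by Broyden (ref. 3) and Goldfarb (ref. 4), among others. For a quadratic function it has the hereditary property: each new matrix satisfies all the earlier secant equations, whatever the step sizes. Finite termination, barring breakdown, follows by counting dimensions. (See ref. 5, theorem 6.1.)

That count does not give termination in infinite dimensions. In 1968 Horwitz and Sarachik (ref. 6) proved convergence of the Davidon-Fletcher-Powell method, with exact line searches, for quadratic functionals on a Hilbert space. In 1972 Straeter (ref. 7) treated the rank-one methods. His main result, theorem 11 of that report, dispenses with the line search. Its proof establishes pointwise convergence of the operators in two separate cases, expands the trial point as a sum over the earlier steps, and bounds that sum term by term.

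The closest later results known to the writer are finite dimensional. Scieur, Liu, Pumir, and Boumal (ref. 8) obtained a rate of conjugate gradient type for multisecant methods with unit steps on quadratics. For unit steps, the idea of comparing the new point with affine combinations of the earlier ones is present in their work. Ye, Lin, Zhang, and Chang (ref. 9, lemma 8) expressed the hereditary property as the growth of the kernel of an error matrix, and that formulation is used below. Ansari-Önnestam and Forsgren (ref. 10) constructed a different quasi-Newton method that generates the Krylov subspaces with arbitrary step sizes.

This paper gives a short, self-contained proof of Straeter's theorem. The whole proof consists of theorems 1 and 2. The sections after them treat exact line searches and the removal of hypotheses, and are not needed for that proof.

## SYMBOLS

| Symbol | Meaning |
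|---|---|
| $A$ | Hessian of $J$ |
| $\operatorname{dist}(u,Y)$ | $\inf_{y\in Y}\lVert u-y\rVert$ |
| $E_n$ | error operator, $V^{(n)}-A^{-1}$ |
| $g$, $g_n$ | gradient of $J$, and its value at $x_n$ |
| $H$ | real Hilbert space with inner product $(\cdot,\cdot)$ |
| $J$ | quadratic functional to be minimized |
| $r_n$, $s_n$, $y_n$ | residual, search direction, and gradient difference |
| $S_n$, $Y_n$ | spans of $\{s_i:i<n\}$ and $\{y_i:i<n\}$ |
| $V^{(n)}$ | $n$th approximation to $A^{-1}$ |
| $x_n$, $x_n^*$ | accepted iterate and trial point |
| $\tilde x$ | minimizer of $J$ |
| $\alpha_n$, $\tau_n$ | step size and update coefficient |

## FORMULATION OF THE QUADRATIC PROBLEM

Let $A$ be a self-adjoint operator on $H$ with $mI\le A\le MI$, where $0<m\le M$. For $b\in H$ and real $J_0$, let

$$J(x)=J_0+(x,b)+\tfrac12(x,Ax). \tag{1}$$

With $\tilde x=-A^{-1}b$,

$$g(x)=A(x-\tilde x),\qquad J(x)-J(\tilde x)=\tfrac12\bigl(x-\tilde x,A(x-\tilde x)\bigr)\ge\tfrac m2\|x-\tilde x\|^2. \tag{2}$$

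## THE RANK-ONE ALGORITHMS

Choose $x_0\in H$ and a bounded self-adjoint operator $V^{(0)}$ that is strongly positive, that is, $V^{(0)}\ge m_0I$ for some $m_0>0$. Iteration $n$ has four steps.

(1) Select a real $\alpha_n$ and form the trial point

$$x_n^*=x_n+\alpha_ns_n,\qquad s_n=-V^{(n)}g_n. \tag{3}$$

(2) Form

$$y_n=g(x_n^*)-g_n=\alpha_nAs_n,\qquad r_n=V^{(n)}y_n-\alpha_ns_n. \tag{4}$$

(3) Put $\tau_n=-1/(y_n,r_n)$, or $\tau_n=0$ if $(y_n,r_n)=0$, and define

$$V^{(n+1)}u=V^{(n)}u+\tau_n(u,r_n)r_n\qquad(u\in H). \tag{5}$$

(4) Put $x_{n+1}=x_n^*$ if $J(x_n^*)<J(x_n)$, and $x_{n+1}=x_n$ otherwise.

By equation (5), every $V^{(n)}$ is bounded and self-adjoint. Reference 7 has additional rules for reselecting $\alpha_n$ when $(y_n,r_n)=0$, and $\alpha_n$ denotes here the value finally used. The computation stops if a trial point equals $\tilde x$, so only infinite runs need be considered.

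## AN ERROR BOUND VALID FOR EVERY CHOICE OF $\alpha_n$

**Theorem 1:** If $\tau_i\ne0$ for all $i<n$, then

$$\|x_n^*-\tilde x\|\le|1-\alpha_n|\,\|x_n-\tilde x\|+|\alpha_n|\,\|E_n\|\operatorname{dist}(g_0,Y_n). \tag{6}$$

**Proof:** Let $i<n$. Equations (4) give $r_i=E_iy_i$. Since $E_i$ is self-adjoint, equation (5) becomes

$$E_{i+1}u=E_iu-\frac{(E_iu,y_i)}{(E_iy_i,y_i)}\,E_iy_i. \tag{7}$$

The right side is zero if $u=y_i$ or if $E_iu=0$. Hence, by induction,

$$E_ny=0\qquad(y\in Y_n). \tag{8}$$

Each difference $g_{i+1}-g_i$ is either $y_i$ or $0$, so $E_ng_n=E_n(g_0-y)$ for every $y\in Y_n$. Also $A^{-1}g_n=x_n-\tilde x$. Substitution of $V^{(n)}=A^{-1}+E_n$ in equations (3) therefore gives

$$x_n^*-\tilde x=(1-\alpha_n)(x_n-\tilde x)-\alpha_nE_n(g_0-y)\qquad(y\in Y_n). \tag{9}$$

Take norms and minimize over $y$. ∎

## CONVERGENCE WHEN $\alpha_n$ TENDS TO ONE

**Theorem 2 (Main theorem):** Suppose that $\tau_n\neq0$ for all $n$, that $\sup_n\|V^{(n)}\|<\infty$, that $\alpha_n\to1$, and that $g_0$ lies in the closed span of the $y_i$. Then $\|x_n^*-\tilde x\|\to0$.

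**Proof:** Since $J(x_n)\le J(x_0)$, relations (2) show that $\|x_n-\tilde x\|$ is bounded. By hypothesis, $|\alpha_n|\,\|E_n\|$ is bounded, while $|1-\alpha_n|$ and $\operatorname{dist}(g_0,Y_n)$ tend to zero. Both terms on the right of inequality (6) thus tend to zero. ∎

Theorem 11 of reference 7 has the same conclusion and the same first two hypotheses. It assumes further that $n(\alpha_n-1)\to0$, and that either $g_0$ belongs to the span of the $y_i$ or the $y_i$ form a Schauder basis of $H$. The first assumption implies $\alpha_n\to1$, and either alternative in the second puts $g_0$ in the closed span. Straeter's theorem is therefore proved in full.

The two proofs share the hereditary property (8) and the boundedness of the iterates. The use of $E_n$ to rewrite the update is also found in reference 7, where it is credited to Goldfarb. Two parts of the original argument are eliminated.

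First, no sum of steps is estimated. Equations (22) to (27) and lemma 2 of reference 7 expand the trial point about $x_0$, bound each earlier step, and multiply by the number of steps. This is the source of the factor $n$ in the hypothesis on $\alpha_n$. In identity (9), the factor $1-\alpha_n$ multiplies only the current error.

Second, no limit theorem for the operators is needed. Theorems 7 and 8 and lemma 3 of reference 7 treat finite combinations and Schauder expansions separately. In identity (9), the vector $y$ is arbitrary, so neither an expansion nor a division into cases arises. The same device gives Céa's best approximation bound for Galerkin methods.

## CONVERGENCE WHEN $\alpha_n$ IS FOUND BY AN EXACT LINE SEARCH

Straeter's other infinite-dimensional convergence theorem for the iterates (ref. 7, theorem 10) is included for completeness. The standard comparison with a fixed step proves it.

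**Theorem 3:** Suppose that $\alpha_n$ minimizes $J(x_n+\lambda s_n)$ over real $\lambda$, and that $\mu I\le V^{(n)}\le\beta I$ for all large $n$, where $\mu>0$. Then $\|x_n-\tilde x\|\to0$.

**Proof:** Take $\lambda=\mu/(M\beta^2)$. For large $n$,

$$J(x_n)-J(x_{n+1})\ge\lambda\bigl(g_n,V^{(n)}g_n\bigr)-\frac{\lambda^2}{2}(s_n,As_n)\ge\frac{\mu^2}{2M\beta^2}\|g_n\|^2.$$

The left side tends to zero because $J(x_n)$ is nonincreasing and bounded below. Hence $x_n-\tilde x=A^{-1}g_n\to0$. ∎

## REMOVAL OF THE SPANNING AND BOUNDEDNESS HYPOTHESES

Inequality (6) shows that two quantities govern convergence, $\operatorname{dist}(g_0,Y_n)$ and $\|E_n\|$. When no update is skipped, the algorithm itself gives some control over both.

**Lemma 1:** If $\tau_n\ne0$ for all $n$, then the $s_n$ are linearly independent, $Y_n=AS_n$, and $V^{(n)}-V^{(0)}$ maps $H$ into $S_{n+1}$.

**Proof:** Since $(y_n,E_ny_n)\ne0$, equation (8) shows that $y_n\notin Y_n$. Together with $y_n=\alpha_nAs_n$, this gives $\alpha_n\ne0$ and the first two assertions.

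Write $g_{n+1}=g_n+\epsilon y_n$, where $\epsilon$ is $0$ or $1$. By equation (8), $V^{(n+1)}y_n=\alpha_ns_n$. Equation (5) then gives

$$s_{n+1}=(1-\epsilon\alpha_n)s_n-\tau_n(g_n,r_n)r_n.$$

By independence, the coefficient of $r_n$ is not zero, so $r_n\in S_{n+2}$. The range of $V^{(n)}-V^{(0)}$ lies in the span of $r_0,\dots,r_{n-1}$, and hence in $S_{n+1}$. ∎

In the next two proofs, $\langle u,v\rangle=(u,Av)$ is the energy inner product, and $\|\cdot\|_A$ denotes the associated vector and operator norms. These are equivalent to the original norms.

**Theorem 4:** If $\tau_n\ne0$ for all $n$, then $g_0$ lies in the closed span of the $y_i$.

**Proof:** Let $S$ be the closed span of the $s_n$. By equation (8), $V^{(n+1)}As_n=s_n$, so lemma 1 gives $V^{(0)}As_n\in S$. Also $V^{(0)}g_0=-s_0\in S$. By continuity, $V^{(0)}g(x)\in S$ for every $x\in x_0+S$.

Let $z$ be the point of $x_0+S$ nearest to $\tilde x$ in the energy norm. Then $(g(z),s)=\langle z-\tilde x,s\rangle=0$ for all $s\in S$. In particular, $(g(z),V^{(0)}g(z))=0$, and strong positivity forces $g(z)=0$. Thus $g_0=A(x_0-z)\in AS$, which lies in the closed span of the $y_i$. ∎

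The next proof uses a familiar fact about elimination in a tridiagonal matrix: a large pivot is followed by a moderate one. The composite step method of Bank and Chan (ref. 11) rests on the related idea of passing over an unfavorable index.

**Theorem 5:** If $\tau_n\ne0$ for all $n$, there is a constant $C$, depending only on $A$ and $V^{(0)}$, such that

$$\min\bigl\{\|V^{(n)}\|,\|V^{(n+1)}\|\bigr\}\le C\qquad(n\ge0).$$

**Proof:** Orthogonality and self-adjointness of the operators $F_n$ below refer to the energy inner product. Let $p_0,p_1,\dots$ be obtained by orthonormalizing $s_0,s_1,\dots$ in that product. Put

$$F_n=E_nA,\qquad K=\|F_0\|_A,\qquad d_n=\langle p_n,F_np_n\rangle.$$

The operator $F_n$ is self-adjoint and vanishes on $S_n$. By lemma 1, the self-adjoint operator $F_n-F_0$ has its range in $S_{n+1}$, so $F_n=F_0$ on $S_{n+1}^{\perp}$.

Write any $u\in H$ as $v+tp_n+w$, with $v\in S_n$ and $w\perp S_{n+1}$. Then

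$$\langle u,F_nu\rangle=t^2d_n+2t\langle p_n,F_0w\rangle+\langle w,F_0w\rangle.$$

Since $t^2+\|w\|_A^2\le\|u\|_A^2$, it follows that

$$\|F_n\|_A\le|d_n|+2K. \tag{10}$$

Next, $y_n$ differs from a nonzero multiple of $Ap_n$ by an element of $Y_n$. By equation (8), therefore, $d_n\ne0$, and $Ap_n$ may replace $y_n$ in equation (7) with $i=n$. Set $u=Ap_{n+1}$ in that equation and take the ordinary inner product with $Ap_{n+1}$. Because $F_np_{n+1}=F_0p_{n+1}$, the result is

$$d_{n+1}=\langle p_{n+1},F_0p_{n+1}\rangle-\frac{\langle p_n,F_0p_{n+1}\rangle^2}{d_n}.$$

Hence $|d_{n+1}|\le K+K^2/|d_n|$, and so either $|d_n|\le K$ or $|d_{n+1}|\le2K$. By inequality (10), one of $\|F_n\|_A$ and $\|F_{n+1}\|_A$ is at most $4K$. The assertion follows from $V^{(n)}=(I+F_n)A^{-1}$ and the equivalence of the norms. ∎

**Corollary 1:** If $\tau_n\ne0$ for all $n$ and $\alpha_n\to1$, then $\|x_n-\tilde x\|\to0$. If the $V^{(n)}$ are also uniformly bounded, then $\|x_n^*-\tilde x\|\to0$.

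**Proof:** The second assertion follows from theorems 2 and 4. For the first, theorem 5 supplies a subsequence along which $\|E_n\|$ is bounded. Since the $x_n$ are bounded, theorem 4 and inequality (6) give $x_n^*\to\tilde x$ along that subsequence. Step (4) ensures that $J(x_k)\le J(x_n^*)$ whenever $k>n$. Hence $J(x_k)\to J(\tilde x)$, and relations (2) give $x_k\to\tilde x$. ∎

## CONCLUDING REMARKS

Straeter's convergence theorem follows from one identity, which splits the error of a trial point into two parts. One part is due to the departure of the step size from one. The other is due to the component of the initial gradient that the gradient differences have not yet spanned.

Combined with the structure of the search directions, the same identity shows that the accepted iterates converge whenever the initial operator is strongly positive, no update is skipped, and the step sizes tend to one. All of these results concern strongly convex quadratic functionals in exact arithmetic.
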